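\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\def\eps{\varepsilon}
\def\ee{\mathrm{e}}

\begin{document}

\title{The Penetration Depth of\\ Constrained Neural Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Betti, Gori, Marullo and Melacci describe a Neural Network as a mechanical system in which neuron outputs, of mass $m_x$, and weights, of mass $m_W$, are tied by constraints. Backpropagation is recovered when the masses and the ratio $\eps=m_x/m_W$ vanish. We prove that a positive ratio limits the useful depth of fully connected layered networks with biases and regular increasing activations. For bounded supervision and inputs that are not too fast for the damping, the motion produced from rest by inputs and labels decays exponentially with the number of layers crossed. This holds for the full nonlinear dynamics, uniformly in time, in two cases. If activities are bounded and weight matrices have norm at most $B$, the rate per layer is at least $\arsinh(\sqrt\eps/B)$. If the activation has slope at least $s>0$ and the first weight matrix is bounded, it is at least $\arsinh(s\sqrt\eps)$, whatever the other weights are. A deep enough network then stops responding to its input while it runs. Explicit chains show that our exponents cannot be increased in general. For bounded weights we also confirm the authors' conjecture that the multipliers can be computed by a warm-started iteration, with a rate that is independent of depth and width and optimal among layer-local schemes for small rates.
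\end{abstract}

\section{Introduction}
A feed-forward network can be described by constraints among its units, and the errors of Backpropagation are then Lagrange multipliers \cite{lecun}. Betti, Gori, Marullo and Melacci \cite{source} bring this description into the time domain (see also \cite{stlp,diffusion}). Weights and neuron outputs both carry kinetic energy, and they evolve according to the Euler--Lagrange equations of a constrained action. The theory is intended as a basis for deep architectures that process continuous streams. It is tested on a network with one hidden layer, and it is shown to reduce to Backpropagation, for a fixed network, when the masses and their ratio $\eps=m_x/m_W$ tend to zero. The authors also conjecture that the multipliers can be approximated by an iteration that starts from their previous values.

In this paper we ask how far the theory extends in depth. Neurons with mass resist a change of the input, so the weights and biases in front of them give way and absorb part of it. We show that this repeats at every layer. For fully connected networks with $L$ layers and biases, we obtain the following results.

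The main one is Proposition~\ref{main}. Under bounds on the data, the speed of layer $\ell$ is $O(\ee^{-\kappa\ell}+\ee^{-\kappa(L-\ell)})$ at all times, and the second term fades when supervision stops. For bounded activities and weight matrices of norm at most $B$, one can take $\sinh\kappa=\sqrt\eps/B$. For activations of slope at least $s$, one can take $\sinh\kappa=s\sqrt\eps$, and only the first weight matrix has to be bounded. We call $1/\kappa$ the \textit{penetration depth}. The bound is attained up to a constant factor by linear chains and, in a range of $\kappa$, by $\tanh$ chains (Proposition~\ref{sharp}). On a fixed time interval, for $\tanh$ networks of bounded width, it suffices to bound the initial weights (Proposition~\ref{initial}).

The same scale governs the other two questions. When the Backpropagation signal neither explodes nor vanishes and the layers have comparable activity, the response to a label differs from Backpropagation by a relative error of order exactly $\min\{1,\eps rL^2\}$, where $r$ is one plus the squared activity of a layer (Proposition~\ref{bp}). For bounded weights, $K$ steps of a warm-started iteration reduce the error on the multipliers by a factor $\cosh K\kappa$ (Proposition~\ref{iter}). If $\tanh\kappa\le\sqrt\eps$, no deterministic scheme based on $K$ exchanges between adjacent layers can guarantee more than $\ee^{\kappa(K+1)}$ (Proposition~\ref{local}).

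Recent constrained formulations of training \cite{hc1,hc2} give no kinetic energy to the activations, and they obtain exact Backpropagation at every depth. The attenuation studied here also differs from that of random networks \cite{schoenholz}, whose depth scales diverge for critically tuned weights, and from the slow propagation of errors in predictive coding \cite{epc,pcalm}, which is a transient of the relaxation. It is present in the exact multipliers.

Exponential decay of the inverse of a banded operator is classical \cite{ct,dms}. The closest results we know concern Jacobi and block Jacobi matrices \cite{jns,jnsi} and the sensitivity of graph-structured optimization problems \cite{saz}. A mechanical analogue is the tension in an inextensible chain \cite{preston}. Our estimate for a single linear solve, Proposition~\ref{green}, belongs to this family, and it uses the tail energies familiar from Saint-Venant's principle \cite{toupin}. What it adds is the exact exponent, together with the fact that only every second off-diagonal block needs a bound. Static estimates do not give the main result, because the moving layers generate forces of their own, quadratic in the velocities, which could carry the motion further. Our iteration is the Chebyshev method \cite{gv} with a suitable diagonal preconditioner, and the lower bound follows the usual argument for path graphs \cite{scaman}.

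Section~\ref{sec:frame} recalls the model and proves the general bounds. Section~\ref{sec:chains} constructs the extremal networks, and Section~\ref{sec:concl} discusses what remains open.

\section{Learning Framework}
\label{sec:frame}
We begin with an example. Take a chain of $L$ neurons with activation $\tanh$, unit weights and zero biases, at rest with input $0$. With frozen parameters it transmits small inputs unchanged. Now let the parameters move, give the input an acceleration $\xi_0$, and call $\xi_\ell$ the acceleration of neuron $\ell$. The constraints force the $\ell$-th bias to have acceleration $\xi_\ell-\xi_{\ell-1}$, and the equations of motion below become
\[\xi_{\ell+1}-2\xi_\ell+\xi_{\ell-1}=\eps\xi_\ell,\qquad \xi_{L+1}=\xi_L .\]
With $2\sinh(\beta/2)=\sqrt\eps$ we get
\[\xi_L/\xi_0=\cosh(\beta/2)/\cosh(\beta(L+\tfrac12)).\]
For $\eps=10^{-2}$, a ratio used in \cite{source} to imitate Backpropagation, and $L=100$, this is less than $10^{-4}$.

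In general we consider the constraints
\[x_0=e(t),\quad z_\ell=W_\ell x_{\ell-1}+b_\ell,\quad x_\ell=\sigma(z_\ell),\]
for $1\le\ell\le L$, where $z_\ell$ is only an abbreviation. The widths are arbitrary, $\sigma$ is of class ${\cal C}^3$ with $\sigma'>0$, and $e$ is of class ${\cal C}^1$ with piecewise continuous second derivative. Biases are weights attached to a constant unit, as in the experiments of \cite{source}. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the spectral norm. The supervised action of \cite{source} is
\[\begin{split}
\int\ee^{\vartheta t}\Big(\sum_\ell\Big[&\frac{m_x}2|\dot x_\ell|^2+\frac{m_W}2\big(|\dot W_\ell|^2+|\dot b_\ell|^2\big)\Big]\\
&-V(t,x_L)\Big)\,dt,
\end{split}\]
with damping factor $\vartheta>0$. The loss $V$ may be switched on and off, so differential identities are meant almost everywhere. Set
\begin{gather*}
Dq=\ddot q+\vartheta\dot q,\qquad f=-V_{x_L}/m_W,\\
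\Sigma_\ell=\diag\sigma'(z_\ell),\qquad r_\ell=1+|x_{\ell-1}|^2 .
\end{gather*}
Let $\lambda_\ell$ be the multiplier of layer $\ell$ divided by $m_W\ee^{\vartheta t}$, and let $\delta_\ell=\Sigma_\ell\lambda_\ell$. The Euler--Lagrange equations \cite[Eqs.~(5)--(6)]{source} read
\begin{equation}
\begin{gathered}
DW_\ell=\delta_\ell x_{\ell-1}^\top,\qquad Db_\ell=\delta_\ell,\\
\eps Dx_\ell=-\lambda_\ell+W_{\ell+1}^\top\delta_{\ell+1},
\end{gathered}\label{el}
\end{equation}
where $W_{L+1}^\top\delta_{L+1}$ stands for $f$. Applying $D$ to the constraints and using Eq.~\eqref{el} gives
\begin{equation}
\begin{gathered}
\Sigma_\ell^{-1}Dx_\ell=W_\ell Dx_{\ell-1}+r_\ell\delta_\ell+n_\ell,\\
n_\ell=2\dot W_\ell\dot x_{\ell-1}+(\sigma''/\sigma')(z_\ell)\,\dot z_\ell^2,
\end{gathered}\label{second}
\end{equation}
the last product being componentwise. We rescale by
\[a_\ell=\sqrt{r_\ell}\,\delta_\ell,\quad c_\ell=\sqrt\eps\,Dx_\ell,\quad
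Y_\ell=\frac{\Sigma_\ell^{-1}}{\sqrt{\eps r_\ell}},\quad Z_\ell=\frac{W_\ell}{\sqrt{\eps r_\ell}},\]
and define $A$ by $(Ac)_1=Y_1c_1$ and $(Ac)_\ell=Y_\ell c_\ell-Z_\ell c_{\ell-1}$ for $\ell\ge2$. Eqs.~\eqref{el}--\eqref{second} yield
\begin{equation}
a-Ac=g,\qquad c+A^\top a=h,\label{system}
\end{equation}
with sources
\[g_\ell=-\frac{n_\ell+\mathbf 1_{\ell=1}W_1De}{\sqrt{r_\ell}},\qquad h_\ell=\mathbf 1_{\ell=L}\frac f{\sqrt\eps}.\]
Eliminating $c$ we obtain
\begin{equation}
Ma=g+Ah,\qquad M=I+AA^\top.\label{mult}
\end{equation}
This is the linear system for the multipliers \cite[Eq.~(7)]{source}, rescaled and without the multipliers of the input units. Finally, let
\[q_\ell=(W_\ell,b_\ell,\sqrt\eps\,x_\ell),\qquad v_\ell=|\dot q_\ell|,\qquad u_\ell=(a_\ell,c_\ell).\]
The kinetic energy of layer $\ell$ is $m_Wv_\ell^2/2$, and Eq.~\eqref{el} shows that $|Dq_\ell|=|u_\ell|$.

\subsection{Range of the Multipliers}
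At any state of the network, define two exponents for each layer by
\[\sinh\kappa^W_\ell=\frac{\sqrt{\eps r_\ell}}{\|W_\ell\|},\qquad
\sinh\kappa^\sigma_\ell=\sqrt{\eps r_\ell}\,\min_i\sigma'(z_\ell^i).\]
The right-hand sides are $1/\|Z_\ell\|$ and $1/\|Y_\ell\|$. Let $\Gamma_{\ell k}$ be the block of the solution operator of Eq.~\eqref{system} that sends $(g_k,h_k)$ to $u_\ell$.

\begin{proposition}\label{green}
At every state, and for all $k,\ell$,
\[\|\Gamma_{\ell k}\|\le\exp\Big(-\max\Big\{\sum_j\kappa^W_j,\ \sum_j\kappa_j^\sigma\Big\}\Big),\]
where $j$ runs over the layers strictly between $k$ and $\ell$.
\end{proposition}
\begin{proof}
Order the unknowns as $y=(a_1,c_1,a_2,c_2,\dots)$. The matrix of Eq.~\eqref{system} is $I+S$, where $S$ is skew-symmetric and block tridiagonal, with $S_{2j-1,2j-2}=Z_j$ and $S_{2j,2j-1}=Y_j$. Take a source of norm one in layer $k$, and put $R_i=\sum_{i'\ge i}|y_{i'}|^2$. Since $\langle y,Sy\rangle=0$, we have $R_1\le1$.

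For $i>2k$, pair the equations of index at least $i$ with the corresponding unknowns. All terms of $S$ but one cancel, so
\[R_i=-\langle y_i,S_{i,i-1}y_{i-1}\rangle\le\|S_{i,i-1}\|\,|y_i|\,|y_{i-1}|.\]
If $\kappa\ge0$ and $\|S_{i,i-1}\|\sinh\kappa\le1$, it follows that
\[\begin{split}
\ee^{-\kappa}R_{i-1}-\ee^{\kappa}R_{i+1}
&=\ee^{-\kappa}|y_{i-1}|^2+\ee^\kappa|y_i|^2-2R_i\sinh\kappa\\
&\ge2|y_{i-1}||y_i|-2R_i\sinh\kappa\ge0 .
\end{split}\]
Hence $R_{i+1}\le\ee^{-2\kappa}R_{i-1}$. For $\ell\ge k$, apply this for $k<j<\ell$, either always with $i=2j-1$ or always with $i=2j$. The claim follows because $R_i$ is nonincreasing and $|u_\ell|^2\le R_{2\ell-1}$. For $\ell<k$, transpose the inverse, which only replaces $S$ by $-S$.
\end{proof}

\subsection{Penetration of the Motion Over Time}
We now follow a solution on $[0,T]$ that starts from rest, with $\dot e(0)=0$ and $\dot q_\ell(0)=0$, as prescribed in \cite{source}. Fix $H\ge1$ and $0<U\le\vartheta$. We assume
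\begin{equation}
\begin{gathered}
|\sigma''|\le H\sigma',\qquad|\dot e|\le U,\\
|\ddot e|\le H\vartheta U,\qquad|f|\le H\vartheta U .
\end{gathered}\label{data}
\end{equation}
With $H\ge2$, the first condition covers $\tanh$, the logistic function, softplus, leaky softplus and linear units. The last one says $|V_{x_L}|\le H\gamma U$, where $\gamma=m_W\vartheta$ is the quantity kept fixed in the reduction to Backpropagation. We also assume that one of the following holds throughout $[0,T]$, for some $\kappa>0$.
\begin{enumerate}
\item[(A)] $\sigma'\ge s>0$ everywhere, $\sinh\kappa=s\sqrt\eps$, and $\|W_1\|\le H$.
\item[(B)] $\|W_\ell\|\le H$ and $r_\ell\le H$ for all $\ell$, and at each time $\kappa_\ell^W\ge\kappa$ for all but at most $H$ layers.
\end{enumerate}
Case (A) puts no condition on $W_2,\dots,W_L$, on the biases or on the activities. In case (B), if $\|W_\ell\|\le B$ and $r_\ell\ge r$ for all $\ell$, we may take $\sinh\kappa=\sqrt{\eps r}/B$. The value $r=1$ is always allowed.

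\begin{proposition}[Main result]\label{main}
Assume Eq.~\eqref{data} and either {\rm(A)} or {\rm(B)}. Let $t_0\le T$ be such that $f=0$ for $t>t_0$. Then, for $1\le\ell\le L$ and $0\le t\le T$,
\begin{equation}
v_\ell(t)\le CU\Big(\ee^{-\kappa\ell}+\ee^{-\kappa(L-\ell)}\,\ee^{-\vartheta(t-t_0)_+/2}\Big),\label{bound}
\end{equation}
where $C$ depends only on $\eps$, $\kappa$ and $H$.
\end{proposition}
The choice $t_0=T$ allows supervision at all times. Without supervision we can let $t_0\to-\infty$, and the second term disappears.

\begin{proof}
Replacing $t$ by $\vartheta t$ divides $U$ and $v_\ell$ by $\vartheta$, divides $f$ by $\vartheta^2$, and preserves the hypotheses. We may thus assume $\vartheta=1$ and $U\le1$. Constants $C$ may change from line to line. Put $\rho=\ee^{-\kappa}$ and
\[m(t)=\ee^{-(t-t_0)_+/2},\qquad\omega_\ell(t)=\rho^\ell+\rho^{L-\ell}m(t).\]
These functions satisfy $\omega_\ell\le2$, $\sum_\ell\omega_\ell\le C$, and
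\begin{equation}
\omega_k\le\rho^{-|\ell-k|}\omega_\ell,\qquad-\tfrac12\omega_\ell\le\dot\omega_\ell\le0 .\label{env}
\end{equation}
We first derive local estimates and bound the total energy. We then obtain decay at a small rate, and finally raise that rate to $\kappa$.

\smallskip\noindent\textit{Step 1: local estimates.}
Let $v_0=\sqrt\eps|\dot e|$. We have
\[\dot z_\ell=W_\ell\dot x_{\ell-1}+(\dot W_\ell x_{\ell-1}+\dot b_\ell),\]
and the term in parentheses has norm at most $\sqrt{r_\ell}\,v_\ell$. In case (A), $|\dot z_\ell|\le|\dot x_\ell|/s\le v_\ell/\sinh\kappa$. In case (B), $|W_\ell\dot x_{\ell-1}|\le Cv_{\ell-1}$ and $r_\ell\le H$. In both cases, therefore,
\begin{equation}
|\dot z_\ell|+r_\ell^{-1/2}|W_\ell\dot x_{\ell-1}|\le C(v_{\ell-1}+v_\ell).\label{loc}
\end{equation}
It follows that $|n_\ell|\le C(v_{\ell-1}^2+v_\ell^2)$. Moreover $v_0^2+|W_1De|\le CU$ and $|f|\le HUm$. Proposition~\ref{green} gives $\|\Gamma_{\ell k}\|\le C\rho^{|\ell-k|}$ in both cases, so
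\begin{equation}
|u_\ell|\le C\sum_{k=1}^L\rho^{|\ell-k|}v_k^2+CU\omega_\ell .\label{force}
\end{equation}
Define the energy fluxes
\[F_\ell=-\langle\delta_\ell,W_\ell\dot x_{\ell-1}\rangle\quad(\ell\le L),\qquad F_{L+1}=-\langle f,\dot x_L\rangle.\]
Computing $\langle\dot q_\ell,Dq_\ell\rangle$ from Eq.~\eqref{el}, and using $\langle\lambda_\ell,\dot x_\ell\rangle=\langle\delta_\ell,\dot z_\ell\rangle$, we find
\begin{equation}
\frac12\frac d{dt}v_\ell^2+v_\ell^2=F_\ell-F_{\ell+1}.\label{balance}
\end{equation}
By Eq.~\eqref{loc}, $|F_\ell|\le C|u_\ell|(v_{\ell-1}+v_\ell)$ for $\ell\le L$.

\smallskip\noindent\textit{Step 2: total energy.}
Let $|v|^2=\sum_{\ell=1}^Lv_\ell^2$ and $E=\frac12|v|^2+\langle\dot b_1,W_1\dot e\rangle$. Summing Eq.~\eqref{balance} and using $\delta_1=\ddot b_1+\dot b_1$ gives
\begin{equation}
\dot E=-|v|^2+\langle\dot b_1,\dot W_1\dot e+W_1(\ddot e-\dot e)\rangle+\langle f,\dot x_L\rangle .\label{energy}
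\end{equation}
Since $|\dot e|\le1$, we have $\langle\dot b_1,\dot W_1\dot e\rangle\le\frac12v_1^2$. Thus $\dot E\le-\frac12|v|^2+CU|v|$. Also $|E-\frac12|v|^2|\le HU|v|$, and hence
\[\dot E+\tfrac12E\le-\tfrac14|v|^2+CU|v|\le CU^2 .\]
As $E(0)=0$, we get $E\le CU^2$ and $|v|\le CU$. By Eq.~\eqref{force}, $|u_\ell|\le CU$ as well.

\smallskip\noindent\textit{Step 3: decay at a small rate.}
For $0<\alpha\le\frac12$ let $\phi_\ell=\omega_\ell^{-\alpha}$ and $N^2=\sum_{\ell=1}^L\phi_\ell^2v_\ell^2$. In this step the constants do not depend on $\alpha$. Eqs.~\eqref{env} and \eqref{force}, with $v_k\le C$, give
\[\phi_\ell|u_\ell|\le C\sum_k\rho^{|\ell-k|/2}\phi_kv_k+CU\omega_\ell^{1-\alpha}.\]
By Young's convolution inequality,
\[\Big(\sum_\ell\phi_\ell^2|u_\ell|^2\Big)^{1/2}\le C(N+U).\]
Multiply Eq.~\eqref{balance} by $\phi_\ell^2$ and sum by parts. Since $\dot\phi_\ell\le\phi_\ell/4$,
\[\begin{split}
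\frac12\frac d{dt}N^2+\frac34N^2\le{}&\phi_1^2F_1-\phi_L^2F_{L+1}\\
&+\sum_{\ell=2}^L(\phi_\ell^2-\phi_{\ell-1}^2)F_\ell .
\end{split}\]
We have $\phi_1\le C$, and $\phi_L\le1$ whenever $f\ne0$. By Step~2, the two boundary terms are therefore at most $CU^2$. Eq.~\eqref{env} gives $|\phi_\ell^2-\phi_{\ell-1}^2|\le C\alpha\phi_\ell^2$ and $\phi_\ell\le C\phi_{\ell-1}$, so the sum is at most $C\alpha(N+U)N$ by the Cauchy--Schwarz inequality. For all $\alpha\le\alpha_0(\eps,\kappa,H)$ we obtain $\frac d{dt}N^2\le-N^2+CU^2$. Since $N(0)=0$, this proves
\begin{equation}
v_\ell(t)\le CU\omega_\ell(t)^\alpha\quad\text{for all $\ell$ and $t$}.\label{weak}
\end{equation}

\smallskip\noindent\textit{Step 4: doubling the rate.}
Suppose that Eq.~\eqref{weak} holds with exponent $\alpha$. If $\alpha<\frac12$, Eq.~\eqref{env} gives
\[\sum_k\rho^{|\ell-k|}\omega_k^{2\alpha}\le\omega_\ell^{2\alpha}\sum_k\rho^{(1-2\alpha)|\ell-k|}\le C_\alpha\omega_\ell^{2\alpha}.\]
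If $\alpha=\frac34$, we use $\omega_k^{3/2}\le2(\rho^{3k/2}+\rho^{3(L-k)/2}m)$ to get
\[\begin{split}
\sum_k\rho^{|\ell-k|}\omega_k^{3/2}&\le2\sum_k\big(\rho^\ell\rho^{k/2}+m\rho^{L-\ell}\rho^{(L-k)/2}\big)\\
&\le C\omega_\ell .
\end{split}\]
In either case Eq.~\eqref{force} yields $|u_\ell|\le CU\omega_\ell^{\alpha'}$, with $\alpha'=\min\{2\alpha,1\}$. Now
\[\dot q_\ell(t)=\int_0^t\ee^{-(t-\tau)}Dq_\ell(\tau)\,d\tau,\]
and $\omega_\ell(\tau)\le\ee^{(t-\tau)/2}\omega_\ell(t)$ for $\tau\le t$. Hence Eq.~\eqref{weak} holds with exponent $\alpha'$.

Start from $\alpha=\frac34\,2^{-j}$, with $j$ the least integer for which $\alpha\le\min\{\alpha_0,\frac12\}$. After $j+1$ applications the exponent is $1$. Since $j$ depends only on $\eps,\kappa,H$, so does the final constant.
\end{proof}

To see what this means for a classifier, train it in any way that respects the hypotheses, and stop the supervision at $t_0$. Integrating Eq.~\eqref{bound} with $\ell=L$ gives, for $t_0\le t_1\le t_2\le T$,
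\[|x_L(t_2)-x_L(t_1)|\le CU\Big((t_2-t_1)\ee^{-\kappa L}+\frac{\ee^{-\vartheta(t_1-t_0)/2}}\vartheta\Big).\]
Once the effect of the last label has been damped, a deep network gives nearly the same answer to all the inputs it meets in a time much shorter than $\ee^{\kappa L}/U$. If two of them have targets $+1$ and $-1$, it errs by almost $1$, or more, on one of them. This concerns the running network. It is not a statement about the map obtained by freezing the weights.

\medskip\noindent{\bf Initial conditions. }
On a fixed interval, the bounds on the weights follow from the initialization.

\begin{proposition}\label{initial}
Let $\sigma=\tanh$, let all widths be at most $n$, and suppose that $\|W_\ell(0)\|\le B$ for all $\ell$. Assume Eq.~\eqref{data} and $|e|\le H$. Then Eq.~\eqref{bound} holds for every $0<\kappa<\arsinh(\sqrt\eps/B)$, with a constant that depends also on $n$, $B$ and $\vartheta T$, but not on $L$.
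\end{proposition}
\begin{proof}
Take $\vartheta=1$ and put $Q=E+1+2|W_1|^2$. Then $Q\ge\frac14|v|^2+1+|W_1|^2$ and $Q(0)\le1+2nB^2$. The identity \eqref{energy} uses no bound on the weights, and it gives $\dot Q\le C(1+|W_1|)|v|\le CQ$. So $|v|\le C$ on $[0,T]$, and
\[\sum_\ell|W_\ell(t)-W_\ell(0)|^2\le C .\]
Define $\eta>0$ by $(B+\eta)\sinh\kappa=\sqrt\eps$. At each time at most $C/\eta^2$ layers have $\|W_\ell\|>B+\eta$, and the others have $\kappa^W_\ell\ge\kappa$. All $\|W_\ell\|$ are bounded, and $r_\ell\le1+\max\{n,H^2\}$. Thus (B) holds after enlarging $H$.
\end{proof}

\subsection{Reduction to Backpropagation}
At any state, the part of the multipliers due to the label is $a^f=M^{-1}Ah$. Backpropagation prescribes instead
\[\bar\lambda_\ell=(\partial x_L/\partial x_\ell)^\top f,\qquad\bar\delta_\ell=\Sigma_\ell\bar\lambda_\ell=(\partial x_L/\partial b_\ell)^\top f,\]
where the derivatives are those of the forward computation. The vector $\bar a_\ell=\sqrt{r_\ell}\,\bar\delta_\ell$ solves $A^\top\bar a=h$. By Eq.~\eqref{el}, $|a^f-\bar a|/|\bar a|$ is the relative difference between the two forces on the weights and biases.

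\begin{proposition}\label{bp}
Let $J\ge1$, $r\ge1$ and $f\ne0$. Suppose that $\|\partial x_\ell/\partial x_k\|$ and $\|\partial x_\ell/\partial b_k\|$ are at most $J$ for $1\le k\le\ell\le L$, and that $|\bar\delta_\ell|\ge|f|/J$ and $r\le r_\ell\le Jr$ for all $\ell$. Then
\[\frac{\min\{1,\eps rL^2\}}{8J^{10}}\le\frac{|a^f-\bar a|}{|\bar a|}\le J^3\min\{1,\eps rL^2\}.\]
\end{proposition}
\begin{proof}
Since $Ah=(M-I)\bar a$, we have $\bar a-a^f=M^{-1}\bar a$. The block $(\ell,k)$ of $A^{-1}$ is $\sqrt{\eps r_k}\,\partial x_\ell/\partial b_k$, so $\|A^{-1}\|^2\le J^3\eps rL^2$. The upper bound follows from $\|M^{-1}\|\le\min\{1,\|A^{-1}\|^2\}$.

For the lower bound, normalize $|f|=1$ and let $y_\ell=\frac{L+1-\ell}L\bar a_\ell$. The Cauchy--Schwarz inequality gives
\[|\bar a|\,|M^{-1}\bar a|\ge\langle\bar a,M^{-1}\bar a\rangle\ge\frac{\langle\bar a,y\rangle^2}{|y|^2+|A^\top y|^2}.\]
Here $\langle\bar a,y\rangle\ge rL/(2J^2)$ and $|y|^2\le|\bar a|^2\le J^3rL$. Because $Z_{\ell+1}^\top\bar a_{\ell+1}=Y_\ell\bar a_\ell$ for $\ell<L$, we have for every $\ell\le L$
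\[(A^\top y)_\ell=Y_\ell\bar a_\ell/L=\bar\lambda_\ell/(L\sqrt\eps).\]
Hence $|A^\top y|^2\le J^2/(\eps L)$. Substituting, the relative error is at least $\big(4J^{10}(1+1/(\eps rL^2))\big)^{-1}$.
\end{proof}

For such networks, with $J$ fixed, the response to a label approaches Backpropagation if and only if $\eps rL^2\to0$. If the layers have $n$ units with outputs of order one, this requires $m_x/m_W=o(1/(nL^2))$.

\subsection{Iterative Computation of the Multipliers}
We turn to the conjecture of \cite{source}. Errors are measured by $|y|_M^2=|y|^2+|A^\top y|^2$. If $a$ is replaced by $\hat a$, and $c$ by $h-A^\top\hat a$, then $|\hat a-a|_M$ is exactly the resulting error on $(\ddot q_\ell)_\ell$. Let $Y=\diag(Y_1,\dots,Y_L)$, and define the diagonal matrix and the map
\[\Delta=Y^2+(\coth\kappa)^2I,\qquad P(y)=y+\Delta^{-1}(g+Ah-My).\]
From a seed $a^{(0)}$, set $a^{(1)}=P(a^{(0)})$ and, with $\chi_j=\cosh j\kappa$,
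\begin{equation}
\chi_{j+1}a^{(j+1)}=2\chi_1\chi_jP(a^{(j)})-\chi_{j-1}a^{(j-1)} .\label{cheb}
\end{equation}
A step needs at most one product with each $W_\ell$ and one with each $W_\ell^\top$. It couples only adjacent layers, and all layers can work in parallel.

\begin{proposition}\label{iter}
If $\kappa^W_\ell\ge\kappa>0$ for all $\ell\ge2$, then for every seed and every $K$,
\[|a^{(K)}-a|_M\le|a^{(0)}-a|_M/\cosh K\kappa .\]
\end{proposition}
\begin{proof}
Let $|y|=1$, $p=|Yy|$ and $\zeta=1/\sinh\kappa$. Since $\|A-Y\|\le\zeta$,
\[1+(p-\zeta)_+^2\le\langle y,My\rangle\le1+(p+\zeta)^2,\]
while $\langle y,\Delta y\rangle=p^2+1+\zeta^2$. As $\sqrt{1+\zeta^2}=\chi_1\zeta$, every $p'\ge0$ satisfies $2\zeta p'\le(p'^2+1+\zeta^2)/\chi_1$. Using $p'=p$ for the upper bound and $p'=\max\{p,\zeta\}$ for the lower bound, we get
\[(1-1/\chi_1)\Delta\preceq M\preceq(1+1/\chi_1)\Delta .\]
So $G=\chi_1(I-\Delta^{-1}M)$ has its spectrum in $[-1,1]$, and it is self-adjoint for the inner product defined by $M$. By Eq.~\eqref{cheb} and $\chi_{j+1}=2\chi_1\chi_j-\chi_{j-1}$,
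\[\chi_K(a^{(K)}-a)=\mathsf T_K(G)(a^{(0)}-a),\]
where the Chebyshev polynomial $\mathsf T_K$ is bounded by $1$ on $[-1,1]$.
\end{proof}

Consider a sequence of states with $\|W_\ell\|\le B$, along which $|\cdot|_M$ grows by at most a factor $2$ per time step. Start from the exact multipliers, seed each solve with the previous output, and take $\cosh K\kappa\ge4$. If the exact multipliers change by at most $d$ per step in the current norm, the errors obey $E_{i+1}\le(2E_i+d)/4$, so they never exceed $d/2$. This takes $O(1+B/\sqrt\eps)$ iterations per step, at any depth and width.

\section{Analysis of Extremal Chains}
\label{sec:chains}
We test the bounds on two networks of width one that can be solved exactly. Each has the same weight $w$ and bias $b$ in all layers.

For the \textit{$\tanh$ chain}, suppose that $0<\tanh\kappa\le\sqrt\eps$. Choose $s\in(0,1]$ with $s\sqrt{\eps(2-s)}=\tanh\kappa$, and set
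\[x_*=\sqrt{1-s},\quad w=\frac{\sqrt{\eps(2-s)}}{\sinh\kappa},\quad b=\artanh x_*-wx_* .\]
On the input $x_*$ every neuron has output $x_*$ and slope $s$, and $r_\ell=2-s$. Thus $Y_\ell=\coth\kappa$, $Z_\ell=1/\sinh\kappa$ and $\kappa_\ell^W=\kappa$.

For the \textit{linear chain}, let $\sigma(z)=sz$, $\sinh\kappa=s\sqrt\eps$, $w=\sqrt\eps\coth\kappa$ and $b=x_*=0$. Now $Y_\ell=1/\sinh\kappa$ and $Z_\ell=\coth\kappa$.

At rest and without supervision, Eq.~\eqref{system} becomes
\[a_\ell=Y_\ell c_\ell-Z_\ell c_{\ell-1},\qquad c_\ell=Z_{\ell+1}a_{\ell+1}-Y_\ell a_\ell,\]
with $c_0=\sqrt\eps De$ and $a_{L+1}=0$. Put $j=L+1-\ell$. The addition formulas show that, up to a common factor, the solution is
\begin{equation}
a_\ell=-\sinh\kappa j,\quad
c_\ell=\begin{cases}\cosh\kappa j&\text{($\tanh$)},\\ \cosh\kappa(j-1)&\text{(linear)},\end{cases}\label{profile}
\end{equation}
where the formula for $c_\ell$ includes $\ell=0$. Since $\cosh(x+y)\le\ee^y\cosh x$ for $y\ge0$, the transmission $\tau_L=c_L/c_0$ satisfies $\tau_L\ge\ee^{-\kappa L}$ in both chains.

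\subsection{Comparison between the Chains and the Main Bound}
\begin{proposition}\label{sharp}
Fix $\eps,\kappa>0$ and one of the cases {\rm(A)} and {\rm(B)}. In case {\rm(B)} suppose that $\tanh\kappa<\sqrt\eps$. There is an $H$ such that, for all large $L$, some unsupervised trajectory with $\vartheta=T=1$ and some $U>0$ satisfies the hypotheses of Proposition~\ref{main} and
\[|\dot x_L(1)|\ge\tfrac14U\ee^{-\kappa L}.\]
\end{proposition}
\begin{proof}
In case (A) use the linear chain. In case (B) use the $\tanh$ chain with parameter $\kappa+1/L$, which exists for large $L$. In both cases $\tau_L\ge\ee^{-1}\ee^{-\kappa L}$. Feed the input $e(t)=x_*+U(1-\cos t)$.

Fix $L$ and let $U\to0$. By differentiable dependence on parameters, the displacements and velocities are $O(U)$ on $[0,1]$. Hence for small $U$ the hypotheses hold with an $H$ independent of $L$; in case (B) we use that the exponents $\kappa_\ell^W$ start strictly above $\kappa$. Moreover $A$ changes by $O(U)$ and $n_\ell=O(U^2)$, so $Dx_L=\tau_LDe+O(U^2)$. Integrating from rest gives $\dot x_L(1)=\tau_LU\sin1+O(U^2)$. It remains to note that $\ee^{-1}\sin1>\frac14$.
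\end{proof}

The $\tanh$ chain also shows why case (B) needs a bound on the weights. With parameter $\kappa=1/L$ it has $\tau_L\ge\ee^{-1}$. It achieves this with saturated neurons and weights of order $L\sqrt\eps$.

\subsection{Comparison between Local Iterative Schemes}
A \textit{local scheme} has one deterministic processor per layer, which must output the multipliers of that layer. In each round, adjacent processors exchange arbitrary messages. Every processor may know the current positions and velocities of the whole network and its entire past, including the exact earlier multipliers. The new value of $\ddot e$ is given only to layer $1$, and the new label only to layer $L$. Eq.~\eqref{cheb} is such a scheme, with one round per step.

\begin{proposition}\label{local}
Let $0<\tanh\kappa\le\sqrt\eps$. Suppose that a local scheme with $K$ rounds guarantees $|\hat a-a|_M\le\theta\,|a^{(0)}-a|_M$ on $\tanh$ networks of every depth with $\kappa^W_\ell\ge\kappa$, where $a^{(0)}$ are the exact previous multipliers. Then $\theta\ge\ee^{-\kappa(K+1)}$.
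\end{proposition}
\begin{proof}
Feed the $\tanh$ chain with $e(t)=x_*\pm\frac12(t-t_*)_+^2$, and consider the solve at the onset $t_*^+$. The state and the past do not depend on the sign, and $a^{(0)}=0$. The new multipliers are $\pm a$, where $a$ is given by Eq.~\eqref{profile} up to a factor that we drop by homogeneity.

Let $\hat a^\pm$ be the two outputs, and put $y=a-(\hat a^+-\hat a^-)/2$. The triangle inequality gives $|y|_M\le\theta|a|_M$. After $K$ rounds the layers $\ell\ge K+2$ have no information on the sign. For them $y_\ell=a_\ell$ and $(A^\top y)_\ell=-c_\ell$. Since $a_\ell^2+c_\ell^2=\cosh2\kappa j$,
\[\theta^2\ge\frac{\sum_{j=1}^{L-K-1}\cosh2\kappa j}{\sum_{j=1}^{L}\cosh2\kappa j}.\]
The right-hand side tends to $\ee^{-2\kappa(K+1)}$ as $L\to\infty$.
\end{proof}

In this range of $\kappa$, the guarantee of Proposition~\ref{iter} is therefore within a factor $2\ee^\kappa$ of the best possible one, for every $K$.

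\section{Conclusions and Future Work}
\label{sec:concl}
For the layered networks considered here, the mass of the neurons introduces a length $1/\kappa$, of order $\sqrt{m_W/m_x}$ when the mass ratio is small and the other parameters are fixed. Under the stated bounds, inputs and labels are attenuated on this scale along the whole trajectory. With bounded weights, the same length gives the number of local rounds needed to update the multipliers. These rounds do not grow with the depth because distant layers have almost no influence on each other.

Two questions remain open. For saturating activations, our long-time bound assumes that the weights stay bounded, and we do not know whether the dynamics can grow them until a deep network becomes transparent. We also have not treated connections that skip many layers. They shorten the paths along which the attenuation builds up, and they are a natural way to use the theory of \cite{source} at large depth.

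\end{document}
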